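# On the Capacity of the Ligand-Receptor Binomial Channel: Uniformly Tight Bounds at High and Low Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memoryless binomial channel (BIC) formed by $N$ independent ligand-receptors, with environment noise and with peak and average concentration constraints. The symmetrized Kullback–Leibler (KL) upper bound of Aminian et al. is linear in $N$, and it can exceed the capacity $C$ by an unbounded factor even when $C$ is small. We give bounds whose constants do not depend on $N$, the noise or the constraints. First, $M-0.8\le e^{C}\le M+8.2$, where $M$ is an explicit weighted Fisher length. Second, $C=V\big(1+O(1/\sqrt{\log(1/V)})\big)$ as $V\to0$, where $V$ is an explicit one-dimensional maximum. The resulting upper bound is never worse than the KL bound and is always within a universal factor of $C$. It exceeds $C$ by at most $9e^{-C}$ nats, and its ratio to $C$ tends to one uniformly as $C\to0$. We also prove that on-off keying is exactly optimal when the symmetrized KL divergence between the two extreme output laws is at most $1/2$.

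## I. Introduction

In molecular communication, a receiver often measures a concentration by counting its bound receptors. When the receptors are independent and in steady state, this count is binomial [1], [2]. Aminian, Farahnak Ghazani, Mirmohseni, Nasiri Kenari and Fekri [1] studied this channel with environment noise and with peak and average constraints. Their main theorem is an explicit capacity upper bound, obtained by the symmetrized KL method of [3] and intended for channels of low capacity.

Sharper results are known in particular limits. In [4], the capacity of the unconstrained BIC is shown to be $\frac12\log\frac{\pi N}{2e}+o(1)$. Finite-$N$ versions are given in [5], [6]; the upper bound of [6, Theorem 3] has a remainder of order $1/\log N$. In [8], the Jeffreys-prior asymptotics of [7] are extended to an average constraint, for a fixed regular channel and $N\to\infty$. For the related Poisson channel with fixed dark current and only a peak constraint, a full high-peak expansion of $e^C$ is derived in [9].

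At low power, the capacity per unit cost [10] gives the slope of the capacity of a fixed channel. Low-power asymptotics of the Poisson and optical intensity channels appear in [11], [12], and binary optimality for the Poisson channel is studied in [9], [13].

A receptor array, however, has four parameters that may vary together. Depending on their relative sizes, it may be nearly Gaussian, nearly Poisson or nearly saturated. The results of this paper hold uniformly across these regimes:

- **Bounds that are tight at high capacity:** For all parameters, we determine $e^C$ within an interval of length $9$ (Theorems 1 and 3). The main term is that of [8]. The explicit uniform remainder is the new part.
- **Bounds that are tight at low capacity:** We determine $C$ within a factor $1+o(1)$ along every sequence of parameters with $C\to0$. On-off keying is asymptotically optimal along every such sequence (Theorems 2 and 4, Corollary 1).
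- **Exact capacity at low SNR:** When the symmetrized KL divergence between the extreme output laws is at most $1/2$, on-off keying is optimal for every average constraint (Theorem 5).

The proof of Theorem 1 uses a binomial analogue of the digamma distribution of [14], [15]; the underlying identity is familiar from entropy estimation [16]. We modify its tails in the spirit of McKellips [17], and handle the average constraint by mixing over a random peak. Theorem 3 uses the tilted Jeffreys input of [8] and a Stirling analysis of the kind used in [4].

Logarithms are natural. Section II gives the model, and Section III states the results. Section IV compares them with the KL bound, and Section V concludes. The proofs are in the appendices.

## II. System Model

We use the point-to-point model of [1] and measure concentrations in units of the dissociation constant $\kappa/\gamma$. There are $N\ge1$ receptors, and the noise concentration is $\lambda\ge0$. For an input $x$, the output $Y$ has law $W_{p(x)}$, where
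$$W_p(y)=\binom Ny p^y(1-p)^{N-y},\qquad p(x)=\frac{x+\lambda}{1+x+\lambda}.$$
For $0<A<\infty$ and $P>0$, the capacity is
$$C=\max\{I(X;Y):\ 0\le X\le A,\ \mathbb E X\le P\}.$$
In the notation of [1], $N=N'$, $\lambda=\gamma A_{ne}/\kappa$, $A=\gamma A_s'/\kappa$ and $P=\alpha_sA$.

We put $a=p(0)$, $b=p(A)$ and $\Delta=\log(1+A/\lambda)$, with $\Delta=\infty$ if $\lambda=0$. The binary entropy is $h$, and the binary divergence is $d(\cdot\|\cdot)$. A *universal* constant is independent of $N,\lambda,A,P$.

We use two standard facts. Let $m$ be a positive measure on $\{0,\dots,N\}$ with total mass $|m|$, and let $D(W\|m)=\sum_yW(y)\log(W(y)/m(y))$. The duality bound is
$$I(X;Y)\le \mathbb E\,D(W_{p(X)}\|m)+\log|m|. \tag{1}$$
Next, let $Q$ be the output law of an optimal input. The Kuhn–Tucker conditions (see, e.g., [18]) give a $\mu\ge0$ such that
$$D(W_{p(x)}\|Q)\le C+\mu(x-P),\qquad 0\le x\le A, \tag{2}$$
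with equality on the support of the input.

## III. Capacity Analysis

The bounds are expressed through two quantities, $M$ and $V$. The Fisher distance between the inputs $0$ and $x$ is
$$s(x)=2\sqrt N\Big(\arctan\sqrt{x+\lambda}-\arctan\sqrt\lambda\Big),$$
which is increasing and concave. Define
$$Z(\mu)=\frac1{\sqrt{2\pi e}}\int_0^Ae^{-\mu x}s'(x)\,dx,\qquad M=\min_{\mu\ge0}e^{\mu P}Z(\mu).$$

The *on-off input* $(q,x)$ equals $x$ with probability $q$ and $0$ otherwise. It is *feasible* if $x\le A$ and $qx\le P$. Let $I_N(q,x)$ be its mutual information, and let $C_{\rm OOK}$ be the maximum of $I_N$ over feasible pairs. For one receptor, the mutual information is
$$J(q,x)=h\big((1-q)a+qp(x)\big)-(1-q)h(a)-qh(p(x)).$$
Define
$$V=\max_{(q,x)\text{ feasible}}\min\{h(q),\,NJ(q,x)\}.$$
Since $J$ increases with $x$, one may take $x=\min\{A,P/q\}$ and maximize over $q$ alone.

### A. Capacity Upper Bounds

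The following two theorems are proved in Appendices A and B.

**Theorem 1.** For all $N,\lambda,A,P$,
$$C\le U_{\rm H}:=\min_{\mu\ge0}\big\{\mu P+\log(Z(\mu)+3)\big\}.$$

**Theorem 2.** If $V\le1/2$ and $\Lambda=\log(1/V)$, then
$$C\le U_{\rm L}:=V\left(1+\frac{3+\log(3+\sqrt\Lambda)}{\Lambda}\right).$$

Set $U_{\rm L}=\infty$ when $V>1/2$. Let $C_1$ be the capacity with one receptor. By Theorem 5 below, it is the maximum of $J$ over feasible pairs. The receptors are conditionally independent, so $C\le NC_1$. Our upper bound is
$$\mathcal U=\min\{NC_1,\ U_{\rm H},\ U_{\rm L}\}.$$

### B. Capacity Lower Bounds

The matching lower bounds are proved in Appendices C and D.

**Theorem 3.** Let $\mu^*$ attain $M$, and put $\vartheta=e^{\mu^*P}$. Then $1\le\vartheta\le e$, with $\vartheta=1$ if $P\ge A/2$, and
$$C\ge\log M-\frac{0.29\,\vartheta}{M}.$$

**Theorem 4.** There is a universal constant $K_0$ such that, whenever $V\le1/2$,
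$$C\ge C_{\rm OOK}\ge V\left(1-\frac{K_0}{\sqrt{\log(1/V)}}\right).$$

Appendix E combines the four bounds as follows.

**Corollary 1.** There is a universal constant $K$ such that the following hold for all $N,\lambda,A,P$.

1. $M-0.8\le e^C\le e^{\mathcal U}\le M+8.2$, and hence $\mathcal U-C\le9e^{-C}$. If $P\ge A/2$, then $M=s(A)/\sqrt{2\pi e}$, and the constants $0.8$ and $8.2$ improve to $0.29$ and $3$.
2. $C\le\mathcal U\le KC$.
3. If $C\le1/2$, then $C_{\rm OOK}\le C\le\mathcal U\le\big(1+K/\sqrt{\log(1/C)}\big)\,C_{\rm OOK}$.

The bounded error in $e^C=M+O(1)$ cannot be replaced by $o(1)$ as $M\to\infty$; see the remark in Appendix C. Taking $\lambda=0$ and $P=A\to\infty$ in part 1 determines the capacity of the unconstrained BIC within $O(N^{-1/2})$.

### C. Exact Capacity at Low SNR

The symmetrized KL divergence between $W_a$ and $W_b$ is $N(b-a)\Delta$. When it is small, the capacity reduces to a maximization over two real variables. The proof is in Appendix F.

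**Theorem 5.** Suppose that $N=1$ or $N(b-a)\Delta\le1/2$. Then, for every $P>0$, every optimal input is an on-off input. In particular, $C=C_{\rm OOK}$.

## IV. Comparison and Numerical Results

The bound of [1, Theorem 1] can be written as
$$U_{\rm KL}=N\Delta\max_{0\le t\le p(P)}t(1-t/b).$$
For an admissible input, put $\bar p=\mathbb Ep(X)$, so that $\bar p\le p(P)$ by concavity. With one receptor, the covariance bound of [1] gives
$$I(X;Y)\le\mathsf{Cov}\big(p(X),\log(X+\lambda)\big)\le\Delta\,\mathbb E(p(X)-\bar p)^+\le\Delta\,\bar p(1-\bar p/b).$$
Therefore $\mathcal U\le NC_1\le U_{\rm KL}$ for all parameters.

The ratio $U_{\rm KL}/C$ is unbounded at both high and low capacity. The bound is linear in $N$, whereas $C\le\log(N+1)$. For fixed $N$, $A$ and $\lambda>0$, it has a positive limit as $P\to0$, whereas $C\to0$. For $\lambda=0$, it is infinite.

The table evaluates the closed forms, in nats, at values used in [1]: $\kappa/\gamma=250$ nM, $A_s'=80$ nM, $A_{ne}=5$ nM and $\alpha_s=1/2$. Here $M\approx0.18748\sqrt N$.

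| $N$ | Lower bound (Theorem 3) | Upper bound $\log(M+3)$ | $U_{\rm KL}$ |
|---|---|---|---|
| $160$ | $0.74$ | $1.69$ | $28.8$ |
| $10^4$ | $2.91$ | $3.08$ | $1.8\times10^3$ |
| $10^6$ | $5.23$ | $5.25$ | $1.8\times10^5$ |

## V. Conclusion

We obtained an explicit upper bound on the capacity of the ligand-receptor BIC. Its additive error vanishes at high capacity and its relative error vanishes at low capacity, uniformly in all four parameters. The multiplicative guarantee also covers the type scenario of [1] without blocking, since that capacity is a sum of BIC capacities. We have not computed $K_0$ or $K$, and we do not claim that the numerical constants or the threshold in Theorem 5 are optimal.

## Appendix A: Proof of Theorem 1

Let $\nu(dp)=\sqrt{N/(p(1-p))}\,dp$, so that $\nu([a,p(x)])=s(x)$. Let $H_j$ be the harmonic numbers and $\psi$ the digamma function. Define
$$f(y)=y(H_{y-1}-H_{N-1})+(N-y)(H_{N-y-1}-H_{N-1})=y\psi(y)+(N-y)\psi(N-y)-N\psi(N),$$
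where a term with a zero prefactor is zero.

For $n\ge1$, we have the classical bounds
$$\tfrac12\le n\log n-n\psi(n)\le\tfrac12+\tfrac1{12n}. \tag{3}$$
Together with Robbins' form of Stirling's formula, they give
$$\log n!-n\psi(n)=-n+\tfrac12\log(2\pi n)+\tau_n,\qquad \tfrac12+\tfrac1{12n+1}\le\tau_n\le\tfrac12+\tfrac1{6n}. \tag{4}$$

**Lemma 1.** If $Y\sim W_p$, then $-Nh(p)\le\mathbb Ef(Y)\le-Nh(p)+\Pr[Y\in\{0,N\}]$.

*Proof.* The cases $p\in\{0,1\}$ are immediate. Otherwise, let $Y'\sim\mathrm{Bin}(N-1,p)$. The formula $H_j=\int_0^1\frac{1-t^j}{1-t}dt$ gives $\mathbb EH_{Y'}=H_{N-1}-\sum_{j=1}^{N-1}(1-p)^j/j$. Hence
$$\mathbb E[Y(H_{Y-1}-H_{N-1})]=Np\,\mathbb E[H_{Y'}-H_{N-1}]=Np\log p+Np\sum_{j\ge N}\frac{(1-p)^j}{j}.$$
The last term lies in $[0,(1-p)^N]$. Add the same identity for $N-Y$. ∎

**Lemma 2.** For $0\le u<v\le1$, there is a positive measure $m$, depending only on $\lfloor Nu\rfloor$ and $\lceil Nv\rceil$, such that
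$$D(W_p\|m)\le0\quad\text{for all }p\in[u,v],\qquad |m|\le\frac{\nu([u,v])}{\sqrt{2\pi e}}+3.$$

*Proof.* Put $k=\lfloor Nu\rfloor$ and $k'=\lceil Nv\rceil$, so that $k<k'$. For $0\le j\le N-1$, let
$$\ell_j(y)=y(H_j-H_{N-1})+(N-y)(H_{N-1-j}-H_{N-1}).$$
Set $m(y)=\binom Ny e^{\tilde f(y)}$, where
$$\tilde f(y)=\begin{cases}\ell_k(y),&y\le k,\\ f(y),&k<y<k',\\ \ell_{k'-1}(y),&y\ge k'.\end{cases}$$
Since $\ell_j(N-y)=\ell_{N-1-j}(y)$, the upper tail is the reflection of a lower tail with index $N-k'$.

*The divergence.* Direct calculation gives
$$\ell_y(y)=f(y)+\mathbf 1\{y\ge1\},\qquad \ell_j(y)-\ell_{j-1}(y)=\frac{N(y-j)}{j(N-j)}.$$
Thus, for $Y\sim W_p$,
$$\mathbb E\big[(\tilde f-f)(Y)\mathbf 1\{Y\le k\}\big]=\sum_{j=1}^k\Big(W_p(j)-\frac{N\,\mathbb E(j-Y)^+}{j(N-j)}\Big).$$
If $p\ge u$, every $j$ in this sum satisfies $j\le Np$. De Moivre's mean-deviation identity then gives
$$\mathbb E(j-Y)^+\le\mathbb E[(Np-Y)\mathbf 1\{Y<j\}]=j(1-p)W_p(j)\le\frac{j(N-j)}NW_p(j).$$
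So the sum is nonnegative. By reflection, the same holds for the upper tail when $p\le v$. Lemma 1 now gives
$$D(W_p\|m)=-Nh(p)-\mathbb E\tilde f(Y)\le0.$$

*The interior mass.* For $0<y<N$, (4) gives $\tau_y+\tau_{N-y}\ge1+\frac{2}{6N+1}\ge\tau_N+\frac12$. Hence, for $k<y<k'$,
$$m(y)\le\frac{g(y)}{\sqrt{2\pi e}},\qquad g(z)=\sqrt{\frac N{z(N-z)}}.$$
If such a $y$ exists, then $N\ge2$, and $g\le\sqrt{8/3}$ on $[\frac12,N-\frac12]$. The interval $[k+\frac12,k'-\frac12]$ extends beyond $[Nu,Nv]$ by at most $\frac12$ on each side. Since $g$ is convex,
$$\sum_{k<y<k'}g(y)\le\int_{k+1/2}^{k'-1/2}g(z)\,dz\le\nu([u,v])+\sqrt{8/3}.$$

*The tail masses.* Put $\alpha=e^{H_k-H_{N-1}}$ and $\beta=e^{H_{N-1-k}-H_{N-1}}$. Let $\Theta$ be the log-odds of a $\mathrm{Beta}(k+1,N-k)$ variable. The order-statistic formula for binomial tails gives
$$\sum_{y\le k}m(y)=(\alpha+\beta)^N\Pr\Big[\mathrm{Bin}\big(N,\tfrac\alpha{\alpha+\beta}\big)\le k\Big]=(\alpha+\beta)^N\Pr[\Theta>\log(\alpha/\beta)].$$
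The density of $\Theta$ is proportional to $e^{(k+1)\theta}(1+e^\theta)^{-N-1}$, which is log-concave. Its mean is $\psi(k+1)-\psi(N-k)=\log(\alpha/\beta)$. By Grünbaum's inequality [19], a log-concave density puts mass at least $1/e$ on each side of its mean. The last probability is therefore at most $1-1/e$.

The sequence $e^{H_j}$ is convex. Indeed, with $t=1/(j+1)$, convexity at $j\ge1$ reads $e^t+e^{-t/(1-t)}\ge2$. The left side equals $2$ at $t=0$, and it is nondecreasing because
$$t+\frac t{1-t}+2\log(1-t)=\sum_{n\ge2}\Big(1-\frac2n\Big)t^n\ge0.$$
Convexity gives $(\alpha+\beta)^N\le(1+e^{-H_{N-1}})^N$. This is at most $2$: the cases $N=1,2$ are direct, and for $N\ge3$ the decreasing sequence $Ne^{-H_{N-1}}$ is at most $3e^{-3/2}<\log2$.

Each tail thus has mass at most $2(1-1/e)$. Finally, $4(1-1/e)+\sqrt{8/3}/\sqrt{2\pi e}<3$. ∎

**Lemma 3.** For every $\mu\ge0$, there is a probability distribution $Q_\mu$ such that
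$$D(W_{p(x)}\|Q_\mu)\le\mu x+\log(Z(\mu)+3),\qquad0\le x\le A.$$

*Proof.* Let $m_t$ be the measure of Lemma 2 for the interval $[a,p(t)]$. Let $T$ be exponential with rate $\mu$, with $T=\infty$ if $\mu=0$. Put $m=\mathbb E\,m_{\min\{T,A\}}$. Then
$$|m|\le\frac{\mathbb E\,s(\min\{T,A\})}{\sqrt{2\pi e}}+3=Z(\mu)+3. \tag{5}$$
For $x\le A$, we have $m\ge e^{-\mu x}\,\mathbb E[m_{\min\{T,A\}}\mid T\ge x]$. Every measure $m_t$ in this conditional average satisfies $D(W_{p(x)}\|m_t)\le0$. Convexity of the divergence in its second argument gives $D(W_{p(x)}\|m)\le\mu x$. Take $Q_\mu=m/|m|$. ∎

Theorem 1 follows from Lemma 3 and (1). ∎

## Appendix B: Proof of Theorem 2

We need two facts about binary inputs. The monotonicity in the first one goes back to [20].

**Lemma 4.** Let $P_0,P_1$ be laws on a finite set, and let $Q=(1-q)P_0+qP_1$. Put $I(q)=(1-q)D(P_0\|Q)+qD(P_1\|Q)$. For $0<q<1$,
$$D(P_0\|Q)\le\frac{I(q)}{\log(1/q)}.$$
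Moreover, $I$ is nondecreasing on $[0,1/e]$ and nonincreasing on $[1-1/e,1]$.

*Proof.* By continuity, assume that both laws are positive. Put $L=\log(1/q)$, $v=1-q+qr$, and
$$\Phi(r)=qr\log r-v\log v-L(v-1-\log v).$$
Then $I(q)-L\,D(P_0\|Q)=\sum_yP_0(y)\,\Phi\big(P_1(y)/P_0(y)\big)$.

We have $\Phi(1)=\Phi'(1)=\Phi'(\infty)=0$. The sign of $\Phi''(r)$ is that of $(1-q)^2-qr(L-1+q)$, which decreases in $r$ and is positive at $r=1$. Hence $\Phi'\le0$ on $(0,1]$ and $\Phi'\ge0$ on $[1,\infty)$. So $\Phi\ge0$.

The monotonicity follows from $qI'(q)=I(q)-D(P_0\|Q)$ and from exchanging $P_0$ and $P_1$. ∎

Let $\mathrm{TV}(x)$ be the total variation distance between $W_a$ and $W_{p(x)}$.

**Lemma 5.** For $0<q<1$,
$$\max\Big\{\mathrm{TV}(x)^2,\ \frac{2s(x)^2}{\pi^2}\Big\}\le\frac{NJ(q,x)}{q(1-q)}.$$

*Proof.* Let $P_0,P_1$ be the one-receptor laws at $0$ and $x$. Their Bhattacharyya coefficient is $\cos t$, where $t=s(x)/(2\sqrt N)\le\pi/2$. The inequality $D(P_i\|Q)\ge\|\sqrt{P_i}-\sqrt Q\|_2^2$ gives
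$$J(q,x)\ge q(1-q)\|\sqrt{P_0}-\sqrt{P_1}\|_2^2=2q(1-q)(1-\cos t).$$
Now use $\mathrm{TV}(x)^2\le1-\cos^{2N}t\le2N(1-\cos t)$ and $1-\cos t\ge4t^2/\pi^2$. ∎

Since $V\le1/2<h(1/e)$, there is a $q_0<1/e$ with $h(q_0)=V$. Put
$$\Lambda_0=\log(1/q_0),\qquad x_0=\min\{A,P/q_0\}.$$
Then $q_0\Lambda_0\le V\le q_0(\Lambda_0+1)$ and $\Lambda_0\ge\max\{1,\Lambda\}$.

*Step 1: on-off inputs below $x_0$.* We claim that
$$NJ(q,x)\le V\quad\text{for every feasible }(q,x)\text{ with }x\le x_0. \tag{6}$$
For $q_0<q<1-q_0$, we have $h(q)>V$, so (6) follows from the definition of $V$. It extends to $q=q_0$ and $q=1-q_0$ by continuity. For $q<q_0$, Lemma 4 gives $J(q,x)\le J(q_0,x)$, and $(q_0,x)$ is feasible. For $q>1-q_0$, compare with $(1-q_0,x)$ in the same way.

*Step 2: one receptor with peak $x_0$.* Take an optimal input for one receptor under the constraints $(x_0,P)$. Let $\bar p\in(0,1)$ be its binding probability and $\mu$ its multiplier in (2). Put $F(x)=d(p(x)\|\bar p)-\mu x$ for $x\ge0$.

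With $\omega=\log(x+\lambda)$ and $\bar\omega=\log\frac{\bar p}{1-\bar p}$, we have
$$F'(x)=\frac{\omega-\bar\omega}{(1+e^\omega)^2}-\mu.$$
The sign of $F''$ is that of $1-2p(x)(\omega-\bar\omega)$. So $F$ is first strictly convex and then strictly concave on $[0,\infty)$. Consequently, its maximum over $[0,x_0]$ is attained at no more than one nonzero point. The capacity is positive, so the optimal input is an on-off input $(q_1,x_1)$ with $0<q_1<1$.

If $x_1<x_0$, then $x_1$ is a stationary point in the concave part, and $F$ decreases beyond it. Thus, if $x_1<x_0$ or $x_0=A$,
$$d(p(x)\|\bar p)\le J(q_1,x_1)+\mu(x-P)\qquad\text{on all of }[0,A].$$
Applying (1) with $m=W_{\bar p}$ and then (6) gives $C\le V$.

It remains to treat $x_1=x_0=P/q_0<A$. Here $q_1\le q_0$. Equality in (2) at $0$ gives $d(a\|\bar p)=J(q_1,x_1)-\mu P$, so $N\mu P\le V$ by (6). Lemma 4 and (6) give $Nd(a\|\bar p)\le V/\Lambda_0$. Hence
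$$D(W_{p(x)}\|W_{\bar p})\le\frac V{\Lambda_0}+\frac{Vx}P,\qquad x\le x_0. \tag{7}$$

*Step 3: inputs above $x_0$.* Lemma 5 and (6), applied at $(q_0,x_0)$, give
$$s(x_0)^2\le\frac{\pi^2(\Lambda_0+1)}{2(1-1/e)}\le2\pi e\Lambda_0.$$
By (5) and the concavity of $s$, $Z(1/x_0)\le s(x_0)/\sqrt{2\pi e}\le\sqrt{\Lambda_0}$. Let
$$Q=(1-q_0)W_{\bar p}+q_0Q_{1/x_0}.$$

For $x\le x_0$, the divergence $D(W_{p(x)}\|Q)$ is at most the right side of (7) plus $-\log(1-q_0)$. This extra term is at most $V/\Lambda_0$, by Lemma 4 for a noiseless channel.

For $x>x_0$, Lemma 3 bounds the divergence by $\Lambda_0+x/x_0+\log(3+\sqrt{\Lambda_0})$, and $\Lambda_0\le Vx/P$.

In both cases,
$$D(W_{p(x)}\|Q)\le\frac{2V}{\Lambda_0}+\frac{Vx}P+\frac x{x_0}\big(1+\log(3+\sqrt{\Lambda_0})\big).$$
Since $\mathbb EX/x_0\le q_0\le V/\Lambda_0$, (1) gives
$$C\le V\Big(1+\frac{3+\log(3+\sqrt{\Lambda_0})}{\Lambda_0}\Big).$$
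The fraction decreases in $\Lambda_0$, and $\Lambda_0\ge\Lambda$. ∎

## Appendix C: Proof of Theorem 3

Let $X_\mu$ have density proportional to $e^{-\mu x}s'(x)$ on $[0,A]$. The convex function $\mu P+\log Z(\mu)$ has derivative $P-\mathbb EX_\mu$, which tends to $P>0$. So $\mu^*$ exists, $X=X_{\mu^*}$ is admissible, and $\mu^*\mathbb EX=\mu^*P$.

Since $s'$ decreases,
$$\int_0^A(1-\mu x)e^{-\mu x}s'(x)\,dx\ge\big[xe^{-\mu x}s'(x)\big]_0^A\ge0.$$
Thus $\mu^*P\le1$, that is, $\vartheta\le e$. Also $\mathbb EX_0<A/2$, so $\mu^*=0$ when $P\ge A/2$.

Define the Jeffreys mixture
$$m_J(y)=\int_0^1W_p(y)\,\nu(dp)=\binom Ny\frac{\sqrt N\,\Gamma(y+\frac12)\Gamma(N-y+\frac12)}{N!}.$$
The variable $p(X)$ has $\nu$-density $w=e^{-\mu^*x}/(\sqrt{2\pi e}\,Z(\mu^*))$ on $[a,b]$. Hence
$$-\mathbb E\log w=\log(\sqrt{2\pi e}\,M),\qquad w\le\frac{\vartheta}{\sqrt{2\pi e}\,M}.$$
For each $y$, the function $W_p(y)/m_J(y)$ is a probability density with respect to $\nu$. Using it in place of the true posterior density gives
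$$I(X;Y)\ge\log(\sqrt{2\pi e}\,M)+\mathbb E\,D(W_{p(X)}\|m_J). \tag{8}$$

Put $\chi(y)=y\psi(y)-\mathbf 1\{y=0\}-\log\Gamma(y+\frac12)$. For $Y\sim W_p$, the upper bound in Lemma 1 and (4) give
$$D(W_p\|m_J)\ge\mathbb E[\chi(Y)+\chi(N-Y)]-N+\tfrac12\log(2\pi e).$$
Moreover,
$$\chi(y)\ge y-\tfrac12\log(2\pi e)-\frac1{6(y+1)}.$$
For $y\ge1$, this follows from (3) and the Stirling bound $\Gamma(y+\frac12)\le\sqrt{2\pi}\,(y/e)^y$. For $y=0$, it reads $\frac12(1-\log2)\le\frac16$. Therefore
$$D(W_p\|m_J)\ge-\tfrac12\log(2\pi e)-\frac16\,\mathbb E\Big[\frac1{Y+1}+\frac1{N-Y+1}\Big]. \tag{9}$$

Finally, $\mathbb E\frac1{Y+1}=\frac1{N+1}\sum_{j=0}^N(1-p)^j$. Its integral against $\nu$ is
$$\frac{\pi\sqrt N}{N+1}\sum_{j=0}^N\binom{2j}j4^{-j}=\frac{\pi\sqrt N\,(2N+1)}{N+1}\binom{2N}N4^{-N}\le2\sqrt\pi.$$
The same holds with $N-Y$ in place of $Y$. Combining (8), (9) and the bound on $w$,
$$C\ge\log M-\frac{2\sqrt\pi}{3}\cdot\frac{\vartheta}{\sqrt{2\pi e}\,M}\ge\log M-\frac{0.29\,\vartheta}M.\qquad∎$$

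*Remark.* Fix $\lambda>0$ and $P=A$, and let $N\to\infty$. The slack in (8) is then $-\mathbb E\log\Pi_Y$, where $\Pi_y$ is the $\mathrm{Beta}(y+\frac12,N-y+\frac12)$ probability of $[a,b]$. By asymptotic normality of this law, $\Pi_y$ stays bounded away from $1$ for $|y-Na|\le\sqrt N$. Conditioning on $p(X)\le a+1/(4\sqrt N)$ and using Chebyshev's inequality shows that this set of outputs has probability at least a constant times $N^{-1/2}$. The last term of (9) is $O(1/N)$ on $[a,b]$. Since $M$ is proportional to $\sqrt N$, we obtain $\liminf(e^C-M)>0$.

## Appendix D: Proof of Theorem 4

All implied constants in this appendix are universal. By enlarging $K_0$, we may assume that $\Lambda=\log(1/V)$ exceeds any given universal constant.

We first show that
$$I_N(q,x)\ge NJ(q,x)\,(1-\mathrm{TV}(x)). \tag{10}$$
The count $Y$ is sufficient for the individual receptor states. Let $\pi_n$ be the posterior probability of the level $x$ given the first $n$ states. By the chain rule, $I_N(q,x)=\sum_{n=0}^{N-1}\mathbb EJ(\pi_n,x)$. Concavity of $J$ in its first argument gives
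$$J(\pi_n,x)\ge J(q,x)\min\Big\{\frac{\pi_n}q,\frac{1-\pi_n}{1-q}\Big\}.$$
The expectation of this minimum is one minus the total variation distance for $n$ receptors, which is at least $1-\mathrm{TV}(x)$. This proves (10).

Take a feasible pair $(q,x)$ attaining $V$. By Lemma 4, we may assume $q\le1-1/e$. By then lowering $x$, we may assume
$$NJ(q,x)=V\le h(q).$$

**Case 1: $q\ge V\Lambda$.** Lemma 5 gives $\mathrm{TV}(x)^2\le e/\Lambda$, and (10) proves the claim.

In the remaining cases $q<V\Lambda$. Put $L=\log(1/q)$. Then $1/\Lambda<V/q\le L+1$, which for large $\Lambda$ implies $\Lambda/2\le L\le2\Lambda-1$. Let $\ell=\log(p(x)/a)\in(0,\infty]$.

**Case 2: $q<V\Lambda$ and $\ell\ge\Lambda^{3/4}$.** The mean binding probability $\bar p=a+q(p(x)-a)$ is at most $2p(x)e^{-\Lambda^{3/4}}$. Hence
$$V\ge Nq\,d(p(x)\|\bar p)\ge Nq\,p(x)\Big(\log\frac{p(x)}{\bar p}-1\Big)\ge\tfrac12Nq\,p(x)\Lambda^{3/4}. \tag{11}$$

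We use a lower level more often. Let $q'=q\Lambda$, which is less than $1$, and define $x'$ by $p(x')=a+(p(x)-a)/\Lambda$. Concavity of $p$ gives $x'\le x/\Lambda$, so $(q',x')$ is feasible. From the definition of $J$,
$$J(q,x)=J(q',x')+q'J(1/\Lambda,x).$$
A single receptor can be simulated from an erasure channel that reveals the on-off symbol with probability $p(x)-a$. So $J(1/\Lambda,x)\le p(x)h(1/\Lambda)$. By (11),
$$NJ(q',x')\ge V-Nq\,p(x)(1+\log\Lambda)\ge V\big(1-2(1+\log\Lambda)\Lambda^{-3/4}\big).$$
Again by (11), $\mathrm{TV}(x')\le Np(x)/\Lambda\le4\Lambda^{-3/4}$. Applying (10) to $(q',x')$ proves the claim.

**Case 3: $q<V\Lambda$ and $\ell<\Lambda^{3/4}$.** Here $\lambda>0$. Put $G(u)=Nd(p(u)\|a)$. Since $V=NJ(q,x)\le qG(x)$, we may lower $x$ further until $G(x)=V/q$. We redefine $\ell$ for this $x$, which can only decrease it. Set
$$k=1+\ell,\qquad\delta=\min\{k/\sqrt\Lambda,\ \tfrac12\},\qquad\rho=1-\delta,\qquad r=\frac\delta{6k}.$$

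*Choice of input.* Let $\xi(u)=\log(1+u/\lambda)$, so that $G'=N\xi p'$. Since $p'$ decreases and $\int_0^u\xi\ge u\max\{\xi(u)/2,\ \xi(u)-1\}$,
$$\frac{uG'(u)}{G(u)}\le\frac{u\,\xi(u)}{\int_0^u\xi}\le1+\frac3{1+\xi(u)}.$$
For $u\in[x/2,x]$, we have $\xi(u)\ge\xi(x)/2\ge\ell/2$, so the right side is at most $1+6/k$. Integrating gives $G(\rho x)\ge\rho^{1+6/k}G(x)$.

Choose $x'\le\rho x$ with $G_*:=G(x')=\rho^{1+6/k}G(x)$, and put $q'=q/\rho$. This pair is feasible, and
$$q'G_*=\rho^{6/k}V\ge\Big(1-\frac{12}{\sqrt\Lambda}\Big)V,\qquad 2^{-7}G(x)\le G_*\le(1-\delta)G(x). \tag{12}$$

*A moment bound.* Expectations are now taken under the input $x'$. Let $z$ be the one-receptor log-likelihood ratio of $x'$ against $0$. Then $z\le\ell$, $\mathbb Ez=G_*/N$ and $\mathbb Ee^{-z}=1$. The elementary inequality $z^2\le(2+z^+)(e^{-z}-1+z)$ gives $\mathbb Ez^2\le2kG_*/N$.

Since $r\ell\le1$, we also have $e^{rz}\le1+rz+\frac e2r^2z^2$. The likelihood ratio $R=W_{p(x')}(Y)/W_a(Y)$ therefore satisfies
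$$\log\mathbb ER^r=N\log\mathbb Ee^{rz}\le rG_*(1+erk)\le rG_*(1+\delta/2)\le r(1-\delta/2)G(x).$$

*The mutual information.* Keep only the contribution of the level $x'$, and use $\log(1+t)\le t^r/r$ and $q'\le2q$. This gives
$$I_N(q',x')\ge q'\,\mathbb E\log\frac R{1+q'R}\ge q'G_*(1-\eta),$$
where
$$\eta=\frac1{rG_*}\exp\Big(r\big[\log2-L+(1-\delta/2)G(x)\big]\Big).$$
Recall that $1/\Lambda<G(x)\le L+1$. There are two possibilities.

- Suppose that $\delta=1/2$ or $G(x)\le L/2$. The bracket is then at most $2-\Lambda/8$. Also $r\ge\Lambda^{-3/4}/24$ and $G_*\ge2^{-7}/\Lambda$. So $\eta=O(\Lambda^{7/4}e^{-\Lambda^{1/4}/192})$.
- Otherwise, $r=1/(6\sqrt\Lambda)$, $G_*\ge2^{-9}\Lambda$, and the bracket is at most $2$.

In both situations $\eta=O(\Lambda^{-1/2})$. Together with (12), this completes the proof. ∎

## Appendix E: Proof of Corollary 1

Theorem 1 at $\mu=\mu^*$ gives $e^{\mathcal U}\le M+3\vartheta$. Theorem 3 and $e^{-t}\ge1-t$ give $e^C\ge M-0.29\vartheta$. Part 1 follows from the bounds on $\vartheta$.

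Choose a universal $v_0\le1/2$ with $K_0/\sqrt{\log(1/v_0)}\le1/2$.

If $V\le v_0$, Theorems 2 and 4 give $\mathcal U\le(1+O(\Lambda^{-1/2}))\,C_{\rm OOK}$. Moreover $C\ge V/2$, so $\log(1/C)\le2\Lambda$. This proves parts 2 and 3 in this case.

If $V>v_0$, note that $V$ is continuous in $A$ and tends to $0$ as $A\to0$. Apply Theorem 4 with a smaller peak for which $V=v_0$. This gives $C\ge C_{\rm OOK}\ge v_0/2$. Since $\mathcal U\le C+9$ by part 1, parts 2 and 3 hold for a large enough universal $K$. ∎

## Appendix F: Proof of Theorem 5

For $N=1$, the argument at the start of Step 2 in Appendix B applies with any peak. So let $N\ge2$ and $N(b-a)\Delta\le1/2$, which forces $\lambda>0$.

Let $X$ be optimal, with output law $Q$. As in Appendix B, it suffices to show that $x\mapsto D(W_{p(x)}\|Q)$ is first strictly convex and then strictly concave on $[0,A]$, where either part may be empty.

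Write $Q(y)=\binom Ny c_y$, where $c_y=\mathbb E[U^y(1+U)^{-N}]$ and $U=X+\lambda$. Put
$$\theta(y)=\log\frac{c_{y+1}}{c_y},\qquad\zeta(y)=\theta(y+1)-\theta(y).$$
Under a tilted law of $U$, we have $\theta(y)=\log\mathbb EU$ and $\zeta(y)=\log\big(\mathbb EU^2/(\mathbb EU)^2\big)$. So $\theta(y)\in[\log\lambda,\log(\lambda+A)]$. The inequality $\mathbb E(U-\lambda)(\lambda+A-U)\ge0$ gives the Kantorovich bound
$$0\le\zeta(y)\le\bar\zeta:=2\log\cosh(\Delta/2)\le\min\Big\{\frac{\Delta^2}4,\ \frac{\Delta^2}{1+\Delta}\Big\}.$$
The bound $\Delta^2/(1+\Delta)$ follows from $\bar\zeta\le\Delta^2/4$ when $\Delta\le3$, and from $\bar\zeta\le\Delta-1$ when $\Delta>3$.

Use the variable $\omega=\log(x+\lambda)$, and write $p=p(x)$ and $\sigma^2=(N-1)p(1-p)$. The function $\log(p(1-p))$ is 1-Lipschitz in $\omega$. Also, $b-a$ is the integral of $p(1-p)$ over an $\omega$-interval of length $\Delta$. Hence, at every point of this interval,
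$$b-a\ge p(1-p)(1-e^{-\Delta})\ge p(1-p)\frac{\Delta}{1+\Delta}.$$
The hypothesis therefore gives
$$\sigma^2\bar\zeta\le\frac{\sigma^2\Delta^2}{1+\Delta}\le\frac12. \tag{13}$$

Let $Y'\sim\mathrm{Bin}(N-1,p)$, $Y''\sim\mathrm{Bin}(N-2,p)$ and $\varphi(\omega)=\mathbb E\theta(Y')$. Differentiation gives
$$\frac d{dx}D(W_{p(x)}\|Q)=\frac{N(\omega-\varphi)}{(1+e^\omega)^2}.$$
So the second derivative has the sign of
$$\Xi(\omega)=1-\varphi'-2p(\omega-\varphi).$$
By (13), $\varphi'=\sigma^2\,\mathbb E\zeta(Y'')$ lies in $[0,\frac12]$. By the Cauchy–Schwarz inequality,
$$\varphi''=(1-2p)\varphi'+\sigma^2\,\mathsf{Cov}(\zeta(Y''),Y'')\ge(1-2p)\varphi'-\tfrac12\sigma^3\bar\zeta.$$

Consider a zero of $\Xi$. There $\frac12\le1-\varphi'=2p(\omega-\varphi)\le2\Delta$, so $\Delta\ge1/4$. At the same point,
$$\Xi'=-\varphi''-(1+p)(1-\varphi')\le\tfrac12\sigma^3\bar\zeta-(1+p-3p\varphi')\le\tfrac12(\sigma^3\bar\zeta-1).$$
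If $\sigma<2$, then $\sigma^3\bar\zeta<1$ by (13). If $\sigma\ge2$, then (13) gives $\Delta<1/2$ and $(\sigma\Delta)^2\le3/4$, so $\sigma^3\bar\zeta\le(\sigma\Delta)^3/(4\Delta)<1$.

Thus $\Xi'<0$ at every zero of $\Xi$. It follows that $\Xi$ has at most one zero, where it passes from positive to negative. This is the required shape. ∎
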